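\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}

\title{Substochastic Monte Carlo and Go-with-the-Winners:\\
A Short Proof of the Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Jarret and Lackey that
Substochastic Monte Carlo (SSMC) on a search tree converges to a weighted form of
``Go-with-the-Winners'' (GWW), with error $\bigO(1/E)$, where $E$ is the gradient of
the objective function. The original proof diagonalizes each stage of the process
perturbatively. We replace that calculation by one exact identity, which expresses the
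probability of descending an edge as an average over the lifetime of the walker.

The argument needs no eigenvalues or eigenvectors, and it treats all numbers of
children and all positive edge weights at once. Its constants are explicit. As a
by-product, for bounded degrees and weights bounded above and below, the error at depth
$j$ is $\bigO(j/E)$ regardless of the size of the tree.
\end{abstract}

\section{Introduction}

In 1994, Aldous and Vazirani proposed ``Go-with-the-Winners'' (GWW), in which a
population of walkers looks for a deep node of a tree and those that get stuck join
those that do not \cite{AV}. Substochastic Monte Carlo (SSMC), introduced by Jarret,
Jordan and Lackey \cite{JJL}, simulates a continuous time walk that is killed at a rate
given by an objective function and is conditioned to survive. Jarret and Lackey
connected the two in \cite[Theorem 3]{JL}. If the edges of a tree are switched on one
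layer at a time, and the objective drops by $E$ from each layer to the next, then the
law of SSMC is within $\bigO(1/E)$ of a discrete time process that includes the GWW
update as a special case. That limit theorem is our subject. We do not consider the
finite population and quantum annealing results of the later sections of \cite{JL}.

The only earlier proof known to us is the original one. It expands the eigenvalues and
eigenvectors of each stage in powers of $1/E$, first for a node with one child and then
for a node with several. The eigenvectors have differences of edge weights in their
denominators, so repeated weights require a further perturbation argument. An induction
then carries the error through a renormalization at every stage. There are also general
theorems on strong damping, such as those of Gl\"uck \cite{Gluck} and of Burgarth et
al.\ \cite{BFNPY}, which approximate a strongly killed semigroup to within
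$\bigO(1/E)$. Here, however, the entire probability of surviving a stage is
$\bigO(1/E)$, so those estimates do not determine the conditioned law.

Our proof rests on one observation. In any stage a walker can die at only one site, the
node where it started. Its probability of being at that node, multiplied by $E$, is
therefore the density of its lifetime $\tau$. Substituting this into the equation for a
child shows that the probability of ending the stage at that child is exactly
$\frac1E\,\Ex f(1-\tau)$, where $f$ is the exponential density whose rate is the edge
weight $w$. As $\tau$ is usually very short, this is close to $\frac1E f(1)=\frac
wEe^{-w}$. Multiplying these probabilities along a path and normalizing once gives the
theorem.

We take the shift of the objective and the splitting of a stage into stars from
\cite{JL}. The other ingredients are standard: the forward equation of a Markov chain
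\cite{Norris}, the formula for the density of an absorption time \cite{Neuts}, and the
use of unnormalized laws, as in the theory of Feynman--Kac models \cite{DM}. Our
contribution is the way they are combined, and no result of \cite{JL} is assumed.

In Section~\ref{sec:ssmc}, we define the process. In Section~\ref{sec:gww}, we prove the
limit theorem. Section~\ref{sec:beyond}, which is not needed for that proof, shows how
the error depends on the tree.

\section{Substochastic Monte Carlo}\label{sec:ssmc}

Let $G$ be a finite tree with root $r$ and depth $D$. Write $|x|$ for the depth of a
node $x$, and $V_j$ for the set of nodes of depth $j$. The edge from $x$ to a child $y$
has a weight $w_{xy}>0$, which, as in \cite{JL}, is the rate of crossing it in either
direction. Let $L_j$ be the weighted graph Laplacian of the edges joining $V_{j-1}$ to
$V_j$. The objective $W$ is the diagonal matrix with entries $(D-|x|)E$, that is, $E>0$
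times the height. The dynamics are
\begin{equation}\label{eqn:heat}
  \frac{d\psi}{dt}=-(L_j+W)\psi \quad\text{for } t\in[j-1,j),\ 1\le j\le D,
  \qquad \psi(0)=\mathbf 1_r ,
\end{equation}
and the SSMC process $X_E(t)$ has law $\psi(t)/\|\psi(t)\|_1$. We call the $j$th time
interval \emph{stage $j$}.

Up to time $j$, the vector $\psi$ vanishes on nodes deeper than $j$, because no edge to
them has yet been switched on. Subtracting $(D-j)E$ from the objective during stage $j$
only multiplies $\psi$ by a positive scalar. Hence $X_E(j)$ has the law of $Y(j)$
conditioned on survival, where $Y$ is the following walk. It starts at $r$, and during
stage $j$ it crosses the edges between $V_{j-1}$ and $V_j$ at their given rates and
dies at rate $(j-|x|)E$ while at $x$. For $|x|\le j-1$, put
\[
  P_j(x,y)=\Pr\{Y(j)=y \mid Y(j-1)=x\}.
\]
There are two kinds of starting point for stage $j$.
\begin{enumerate}
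\item If $|x|<j-1$, the walker cannot move and dies at rate at least $E$. Thus
  $P_j(x,x)\le e^{-E}$, and $P_j(x,y)=0$ for $y\ne x$.
\item If $x\in V_{j-1}$, the walker is confined to the \emph{star} formed by $x$ and
  its children, if it has any. It dies at rate $E$ at $x$, and cannot die at a child.
\end{enumerate}

\section{Go-with-the-winners}\label{sec:gww}

In one round of GWW, each walker at a nonleaf steps to a uniformly random child, and
each walker at a leaf is then placed with a randomly chosen walker that did step. The
corresponding update of a distribution discards the mass on leaves, divides the rest
among the children, and renormalizes. Jarret and Lackey consider a weighted version of
this update. Set $a_{xy}=w_{xy}e^{-w_{xy}}$ when $y$ is a child of $x$, and $a_{xy}=0$
otherwise. Let $X(0)=r$, and for $0\le j<D$ let
\begin{equation}\label{eqn:gww}
  \Pr\{X(j+1)=y\}=
  \frac{\sum_{x\in V_j}a_{xy}\Pr\{X(j)=x\}}
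       {\sum_{y'\in V_{j+1}}\sum_{x\in V_j}a_{xy'}\Pr\{X(j)=x\}} .
\end{equation}
For $y\in V_j$, let $\pi_j(y)$ be the product of the $a$'s along the path from $r$ to
$y$, and let $\pi_j$ vanish off $V_j$. Every node other than $r$ has exactly one parent,
so \eqref{eqn:gww} unrolls to
\begin{equation}\label{eqn:product}
  \Pr\{X(j)=y\}=\frac{\pi_j(y)}{Z_j},\qquad Z_j=\sum_{y}\pi_j(y)>0 .
\end{equation}
To compare this with SSMC, we need only understand a single star.

\begin{lemma}\label{lem:star}
Let $x\in V_{j-1}$, and let $b\ge0$ be the total weight of the edges from $x$ to its
children. For every $E>0$ and every child $y$ of $x$,
\[
  \bigl|E\,P_j(x,y)-a_{xy}\bigr|\le \frac{w_{xy}(1+b)}{E},
  \qquad\text{and}\qquad
  P_j(x,x)\le e^{-E}+\frac{b^2}{E^2}.
\]
\end{lemma}

\begin{proof}
Start a walker at $x$ at time $0$, let it run on the star with the rates of stage $j$
indefinitely, and let $\tau$ be the time at which it dies. Let $u(t)$ and $v_y(t)$ be
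the probabilities that it is at $x$ and at the child $y$. Writing $w_y=w_{xy}$, we have
$u(0)=1$, $v_y(0)=0$, and
\begin{equation}\label{eqn:star}
  v_y'=w_y(u-v_y),\qquad u'=-(E+b)u+\sum_y w_yv_y .
\end{equation}
Adding these equations gives $\frac{d}{dt}\Pr\{\tau>t\}=-Eu(t)$, so $Eu$ is the density
of $\tau$. Solving the first equation for $v_y$ therefore yields
\begin{equation}\label{eqn:key}
  E\,v_y(t)=\int_0^t w_ye^{-w_y(t-s)}\,Eu(s)\,ds=\Ex f_y(t-\tau),
\end{equation}
where $f_y(s)=w_ye^{-w_ys}$ for $s\ge0$ and $f_y(s)=0$ for $s<0$.

Now $f_y(1)=a_{xy}$, and $|f_y(1-\tau)-f_y(1)|\le w_y\min(\tau,1)$. This inequality is
clear for $\tau>1$, and for $\tau\le1$ it follows from the convexity bound
$e^{w_y\tau}-1\le\tau(e^{w_y}-1)$. The walker first leaves $x$ after a time of mean
$1/(E+b)$, and it leaves by dying except with probability $b/(E+b)$. Hence
$\Ex\min(\tau,1)\le(1+b)/E$, and \eqref{eqn:key} at $t=1$ proves the first bound.

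Since $f_y\le w_y$, \eqref{eqn:key} also gives $v_y(t)\le w_y/E$ for all $t$. Then
$u'\le-Eu+b^2/E$ by \eqref{eqn:star}, and integrating gives $u(1)\le e^{-E}+b^2/E^2$.
\end{proof}

We write $\delta$ for the statistical difference of two random variables, that is, half
the $\ell^1$ distance between their laws.

\begin{theorem}[Jarret and Lackey {\cite[Theorem 3]{JL}}]\label{thm:limit}
For any search tree $G$ with positive edge weights, and any $0\le j\le D$,
\[
  \delta\bigl(X_E(j),X(j)\bigr)=\bigO(1/E)\qquad\text{as } E\to\infty .
\]
\end{theorem}

\begin{proof}
By the Markov property,
\begin{equation}\label{eqn:paths}
  E^j\Pr\{Y(j)=y\}=\sum\ \prod_{i=1}^j E\,P_i(x_{i-1},x_i),
\end{equation}
where the sum is over the finitely many sequences $r=x_0,x_1,\dots,x_j=y$ with
$|x_i|\le i$. By Lemma~\ref{lem:star} and the two cases in Section~\ref{sec:ssmc}, the
$i$th factor is $a_{x_{i-1}x_i}+\bigO(1/E)$ if $x_{i-1}\in V_{i-1}$ and $x_i$ is one of
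its children, and is $\bigO(1/E)$ otherwise. So every sequence contributes
$\bigO(1/E)$, except for the descending path from $r$ to $y$ when $y\in V_j$. Thus, for
every node $y$,
\[
  E^j\Pr\{Y(j)=y\}=\pi_j(y)+\bigO(1/E).
\]
Dividing by the sum over $y$, which is $Z_j+\bigO(1/E)$, gives
$\Pr\{X_E(j)=y\}=\pi_j(y)/Z_j+\bigO(1/E)$. The theorem follows from
\eqref{eqn:product}.
\end{proof}

To obtain the unweighted GWW update, choose the weights so that $a_{xy}=c/d_x$, where
$d_x$ is the number of children of $x$. The constant $c$ cancels in \eqref{eqn:gww},
and because $we^{-w}$ takes every value in $(0,1/e]$, any $c$ in that interval will do.
(The choice $c=1/2$ in \cite{JL} must be lowered if some node has just one child.)
Equal weights give the other special case noted there.

\begin{corollary}[{\cite[Corollary 4]{JL}}]
If all edges have the same weight, then $X_E(j)$ is within $\bigO(1/E)$ of the uniform
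distribution on $V_j$.
\end{corollary}

\begin{proof}
In this case $\pi_j$ is constant on $V_j$.
\end{proof}

\section{Beyond a fixed tree}\label{sec:beyond}

In Theorem~\ref{thm:limit}, as in \cite{JL}, the implied constant may depend on the
weighted tree. Since a search tree can have exponentially many nodes, it is natural to
ask how large $E$ has to be. The explicit bounds of Lemma~\ref{lem:star} show that it
need only grow linearly with the depth.

\begin{proposition}
Suppose that the edges from any node to its children have total weight at most $B$, and
that $a_{xy}\ge\alpha>0$ on every edge. There is a constant $C$, depending only on $B$
and $\alpha$, such that $\delta(X_E(j),X(j))\le Cj/E$ for all $E>0$ and $0\le j\le D$.
\end{proposition}

\begin{proof}
We may assume $j\ge1$. Put $\varphi_j(y)=E^j\Pr\{Y(j)=y\}$ and
$\varepsilon=(1+B)e^B/E$. On each edge $w_{xy}\le e^Ba_{xy}$, so Lemma~\ref{lem:star}
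gives, for $x\in V_{i-1}$ and each child $y$,
\[
  |E\,P_i(x,y)-a_{xy}|\le\varepsilon a_{xy},\qquad
  E\,P_i(x,x)\le Ee^{-E}+\varepsilon\sum_{y'}a_{xy'} .
\]
If $y\in V_j$, only the descending path contributes to \eqref{eqn:paths}, and hence
\begin{equation}\label{eqn:relative}
  |\varphi_j(y)-\pi_j(y)|\le\bigl((1+\varepsilon)^j-1\bigr)\pi_j(y).
\end{equation}

To survive a stage, a walker must either sit still throughout or make its first move to
a child. This has probability at most $e^{-E}+B/E\le(1+B)/E$, so
$\|\varphi_{j-1}\|_1\le(1+B)^{j-1}$. A walker at depth less than $j$ at time $j$ was at
the same node at time $j-1$. Using \eqref{eqn:relative} at level $j-1$, we find
\[
  \sum_{|x|<j}\varphi_j(x)=\sum_{|x|<j}\varphi_{j-1}(x)\,E\,P_j(x,x)
  \le Ee^{-E}(1+B)^{j-1}+\varepsilon(1+\varepsilon)^{j-1}Z_j .
\]
By the triangle inequality, the law $\varphi_j/\|\varphi_j\|_1$ is within $\ell^1$
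distance $2\|\varphi_j-\pi_j\|_1/Z_j$ of $\pi_j/Z_j$. As $Z_j\ge\alpha^j$, the last two
displays give
\[
  \delta\bigl(X_E(j),X(j)\bigr)\le(1+\varepsilon)^{j+1}-1
  +Ee^{-E}\Bigl(\frac{1+B}{\alpha}\Bigr)^{j}.
\]
Let $C_0=2\max\{(1+B)e^B,\ \log((1+B)/\alpha)\}$. If $E\ge C_0j$, then
$2j\varepsilon\le1$ and the right side is at most
$4j\varepsilon+Ee^{-E/2}\le(2C_0+3)j/E$. If $E<C_0j$, then $\delta\le1\le C_0j/E$. So
$C=2C_0+3$ suffices.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AV}
D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. In \emph{Proceedings of
the 35th Annual Symposium on Foundations of Computer Science}, 492--501, 1994.

\bibitem{JJL}
M.~Jarret, S.~P. Jordan, and B.~Lackey. Adiabatic optimization versus diffusion Monte
Carlo. arXiv:1607.03389, 2016.

\bibitem{JL}
M.~Jarret and B.~Lackey. Substochastic Monte Carlo algorithms. arXiv:1704.09014, 2017.

\bibitem{Gluck}
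J.~Gl\"uck. A note on approximation of operator semigroups. arXiv:1511.02329, 2015.

\bibitem{BFNPY}
D.~Burgarth, P.~Facchi, H.~Nakazato, S.~Pascazio, and K.~Yuasa. Generalized adiabatic
theorem and strong-coupling limits. arXiv:1807.02036, 2018.

\bibitem{Norris}
J.~R. Norris. \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem{Neuts}
M.~F. Neuts. \emph{Matrix-Geometric Solutions in Stochastic Models: An Algorithmic
Approach}. Johns Hopkins University Press, 1981.

\bibitem{DM}
P.~Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems
with Applications}. Springer, 2004.

\end{thebibliography}

\end{document}
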